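# A Square-Dini Threshold for the Projection onto Gradients of Convex Functions

Claude

*Autonomous unpublished manuscript*

We consider the $L^2$ projection, onto the gradients of convex functions, of a vector field with modulus of continuity $\omega$. We prove that it is bounded, on every bounded convex domain, if $\int_0^1\omega(s)^2\,\mathrm ds/s<\infty$. In dimension $N\ge4$, and for moduli dominating a multiple of $s^{1/4}$, an example on an explicit convex domain shows that this condition is necessary and gives the exact rate of blow-up when it fails. We also construct continuous fields with unbounded projection on the closed ball of $\mathbb R^3$ and on closed cubes of dimension $N\ge3$.

Keywords: Convexity constraint, polar cone, Lipschitz regularity, square-Dini condition, counterexamples

## 1. Introduction

Let $\Omega\subset\mathbb R^N$ be bounded, open and convex, and let $q_0\in L^2(\Omega)^N$. The projection problem

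$$\inf_{\substack{u\in H^1(\Omega)\\ u\text{ convex}}}\int_\Omega|\nabla u-q_0|^2 \tag{1}$$

is the model for variational problems with a convexity constraint, such as the screening problem of Rochet and Choné [9]. Write $K\subset L^2(\Omega)^N$ for the cone of gradients of convex functions and $K^-$ for its polar cone. The solution $\underline u$ is characterized, up to a constant, by

$$q_0=\nabla\underline u+\underline p,\qquad \nabla\underline u\in K,\qquad\underline p\in K^-,\qquad\langle\underline p,\nabla\underline u\rangle=0. \tag{2}$$

Carlier and Lachand-Robert [2] identified $K^-$ with the closure of $\mathbb R_+\overline{\mathrm{co}}(S-\mathrm{id})$, where $S$ is the set of measure-preserving maps of $\Omega$. For continuous $q_0$, and assuming that $\underline p\in\lambda\,\overline{\mathrm{co}}(S-\mathrm{id})$ for some $\lambda\ge 0$, they obtained

$$|\nabla\underline u(x)-\nabla\underline u(y)|\le|q_0(x)-q_0(y)|+\lambda|x-y|\qquad\text{for all }x,y\in\Omega \tag{3}$$

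in the proof of their Proposition 6.1. They expected the resulting regularity to hold without the assumption on $\underline p$. Since (3) is uniform up to the boundary, one may ask whether even its weakest global consequence, the boundedness of $\nabla\underline u$, is true in general.

Most of what is known concerns the screening problem, whose data are smooth. Its solution is $C^1$ in the interior [1, 9], and locally $C^{1,1}$ by unpublished work of Caffarelli and Lions, extended in [7]. It is globally Lipschitz by an argument attributed to Choné (see [1] and [8, Lemma A.1]). Chen, Figalli and Zhang [3] give planar domains on which its gradient has an arbitrarily poor modulus of continuity; see [8, Remark 1.9] for the present status of these boundary results. In all these cases the gradient is bounded. We know of no earlier solution of (1) with bounded data and unbounded gradient.

In this paper we show that, if $q_0$ has modulus of continuity $\omega$, the size of $\nabla\underline u$ at distance $d$ from the boundary is controlled by

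$$I_\omega(d):=\Big(\omega(1)^2+\int_{\min(d,1)}^1\omega(s)^2\,\frac{\mathrm ds}s\Big)^{1/2}.$$

This upper bound holds on every bounded convex domain (Section 2). Our main result is that it is attained on an explicit convex domain in each dimension $N\ge4$, for every modulus dominating a multiple of $s^{1/4}$ (Section 3). In particular, the optimal growth for bounded data in these dimensions is $|\log d|^{1/2}$. The same construction gives continuous data with unbounded projection on the ball of $\mathbb R^3$ and on cubes of dimension $N\ge3$. It occupies Sections 4 to 6.

For comparison, the classical hypothesis for gradient bounds in linear elliptic theory is the Dini condition $\int_0^1\omega(s)\,\mathrm ds/s<\infty$ (see for instance [4]). Square-Dini coefficients are studied, for different reasons, in [6].

## 2. A gradient bound in convex domains

We call *modulus* a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(s)/s$ is nonincreasing. Constant moduli are allowed, and correspond to bounded data. Let $\mathcal B_\omega(\Omega)$ be the set of measurable fields $q$ with

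$$|q|\le\omega(1),\qquad|q(x)-q(y)|\le\omega(|x-y|)\quad\text{for }x\ne y.$$

**Theorem 2.1.** *For every bounded open convex $\Omega\subset\mathbb R^N$ there is a constant $C$ such that, for every modulus $\omega$ and every $q_0\in\mathcal B_\omega(\Omega)$,*

$$|\nabla\underline u(x)|\le C\,I_\omega\big(\mathrm{dist}(x,\partial\Omega)\big)$$

*at each point where $\underline u$ is differentiable.*

The competitor below is obtained by discarding some tangent planes of $\underline u$, as in Choné's argument. We combine it with a level-set iteration in the manner of De Giorgi and Stampacchia.

**Proof.** We may assume that $\omega(1)=1$, that $\int_\Omega\underline u=0$, and that $B(0,1/M)\subset\Omega$ for some $M>0$. All constants depend only on $\Omega$. For convex $v\in H^1(\Omega)$ set

$$f_v:=\tfrac12|\nabla v|^2+M(v-x\cdot\nabla v),\qquad f:=f_{\underline u}.$$

Since $\|\nabla\underline u\|_{L^2}\le\|q_0\|_{L^2}$, both $f$ and $\underline u$ are bounded in $L^1$. Averaging $\underline u(x)\ge2\underline u(\frac{x+y}2)-\underline u(y)$ over $y\in\Omega$ gives $\underline u\ge-C$. Hence

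$$|\nabla\underline u|^2\le4f+C. \tag{4}$$

Given $T>0$, let $v$ be the supremum of the affine functions $\ell$ such that $\ell\le\underline u$ in $\Omega$ and $\frac12|\nabla\ell|^2+M\ell(0)\le T$. This family is nonempty and closed, and its members satisfy

$$\ell(x)\le\frac TM-\frac{|\nabla\ell|^2}{2M}+x\cdot\nabla\ell .$$

So $v$ is finite and convex on $\mathbb R^N$, and the supremum is attained at every point. It follows that $f_v\le T$ almost everywhere.

Put $\varphi:=\underline u-v\ge0$. Where $f\le T$, the tangent plane of $\underline u$ belongs to the family. Thus $\varphi=0$ and $\nabla\varphi=0$ almost everywhere on $\{f\le T\}$, and therefore $f-f_v\ge(f-T)_+$ almost everywhere in $\Omega$. By (2) we have $\int\nabla\underline u\cdot\nabla\varphi\le\int q_0\cdot\nabla\varphi$. Expanding $f-f_v$, we get

$$\int_\Omega(f-T)_++\frac12\int_\Omega|\nabla\varphi|^2\le\int_\Omega(q_0-Mx)\cdot\nabla\varphi+M\int_\Omega\varphi. \tag{5}$$

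Suppose that $|\{f>T\}|\le\delta^N|\Omega|$ with $\delta\le1/2$. Then $\varphi$ vanishes on at least half of $\Omega$, and the inequalities of Hölder and Sobolev-Poincaré give

$$\int_\Omega\varphi\le C\delta\int_\Omega|\nabla\varphi|.$$

Let $q_\delta(x):=\int q_0((1-\delta)x+\delta y)\chi(y)\,\mathrm dy$, where $\chi$ is a smooth probability density with compact support in $\Omega$. Then

$$|q_\delta|\le1,\qquad|q_\delta-q_0|\le C\omega(\delta),\qquad|Dq_\delta|\le C\omega(\delta)/\delta.$$

By the choice of $M$, the outer normal component of $q_\delta-Mx$ is nonpositive on $\partial\Omega$. We integrate by parts and use $\omega(\delta)/\delta\ge1$. The right-hand side of (5) is then at most

$$C\omega(\delta)\int_\Omega|\nabla\varphi|+C\frac{\omega(\delta)}\delta\int_\Omega\varphi\le C\omega(\delta)\int_{\{f>T\}}|\nabla\varphi|.$$

Young's inequality yields $\int(f-T)_+\le C\omega(\delta)^2\delta^N|\Omega|$. With a larger constant, we deduce

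$$|\{f>T+C\omega(\delta)^2\}|\le(\delta/2)^N|\Omega|.$$

Starting from the $L^1$ bound on $f$ and iterating, we obtain with (4)

$$|\{|\nabla\underline u|>CI_\omega(2^{-k})\}|\le2^{-kN}|\Omega|,\qquad k\ge1. \tag{6}$$

Finally, let $\nabla\underline u(x)\neq0$ and $d=\mathrm{dist}(x,\partial\Omega)$. By monotonicity, $|\nabla\underline u(y)|\ge\frac12|\nabla\underline u(x)|$ for almost every $y\in B(x,d)$ such that $y-x$ makes an angle at most $\pi/3$ with $\nabla\underline u(x)$. These points have measure at least $d^N/C$. It remains to apply (6) with the smallest $k$ such that $2^{-kN}|\Omega|<d^N/C$. □

## 3. Unbounded projections

For $N\ge4$ we consider the convex domain

$$\Omega_N:=\{(t,x',y)\in\mathbb R\times\mathbb R^2\times\mathbb R:\ |x'|<t,\ |y|<t,\ t<1\}\times(0,1)^{N-4}.$$

**Theorem 3.1.** *Let $N\ge4$ and let $\omega$ be a modulus such that*

$$\inf_{0<s\le1}s^{-1/4}\omega(s)>0. \tag{7}$$

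*There exist $q_0\in\mathcal B_\omega(\Omega_N)$ and $\gamma>0$ such that*

$$\partial_t\underline u\le-\gamma\,I_\omega(t)$$

*at all points of $\Omega_N$ with $t$ small enough.*

At the points $(t,0,0,\frac12,\dots,\frac12)$ with $t$ small, the distance to the boundary is comparable to $t$. So Theorem 2.1 is optimal up to a constant factor, and the two theorems together give the following criterion.

**Corollary 3.2.** *Let $N\ge4$ and let $\omega$ be a modulus satisfying (7). The following are equivalent:*

1. *$\underline u$ is Lipschitz for every bounded open convex $\Omega\subset\mathbb R^N$ and every $q_0\in\mathcal B_\omega(\Omega)$;*
2. *$\underline u$ is Lipschitz for every $q_0\in\mathcal B_\omega(\Omega_N)$;*
3. *$\int_0^1\omega(s)^2\,\mathrm ds/s<\infty$.*

Blow-up also occurs at smooth points of the boundary, and already in dimension three.

**Theorem 3.3.** *Let $\Omega$ be a ball of $\mathbb R^3$ or a cube of $\mathbb R^N$, $N\ge3$, and let $0<\alpha<1/4$. There exist $x_0\in\partial\Omega$ and $q_0\in C^0(\overline\Omega,\mathbb R^N)$ such that*

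$$|q_0(x)-q_0(y)|\le C\,\big|\log|x-y|\big|^{-\alpha}\qquad\text{for }0<|x-y|\le1/2,$$

$$|\nabla\underline u(x)|\ge\big|\log|x-x_0|\big|^{1/4-\alpha}\qquad\text{for all }x\in\Omega\text{ close to }x_0.$$

**Remark 3.4.** It is shown in [2, Remark 2.7] that $K^-$ is larger than $\ker\mathrm{div}+\mathbb R_+\overline{\mathrm{co}}(S-\mathrm{id})$, where $\ker\mathrm{div}$ is the orthogonal complement of the gradients. The missing elements are needed even for data continuous on $\overline\Omega$. Indeed, apply Theorem 3.1 with $\omega(0^+)=0$ and $I_\omega(0^+)=\infty$, and let $v_s=(s-t)_+$. Then $|\langle\underline p,\nabla v_s\rangle|/\|\nabla v_s\|_{L^1}\to\infty$ as $s\to0$, so that $\underline p\notin\ker\mathrm{div}+L^\infty$.

Theorems 3.1 and 3.3 are proved together in the next three sections. Let us first describe the idea informally. Following Lions [5], we represent the multiplier by a positive semidefinite matrix field acting on $D^2v$. By (2), this field must be carried by directions in which $\underline u$ is affine, and $\nabla\underline u$ is constant in such directions. For the gradient to grow, the matrix field has to be passed from one family of facets of the graph to another, infinitely often.

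On $\Omega_N$, suppose that $|\nabla\underline u|$ has size $R$ and that neighbouring facets are an angle $\varepsilon$ apart. The transfer requires data of size $R\varepsilon$. Convexity allows $R$ to increase by about $R\varepsilon^2$ from one dyadic scale to the next. Hence $R^2$ increases at each scale by about the square of the size of the data.

## 4. A convex function with unbounded gradient

We work in $\mathbb R^3$, with points $x=(t,x')$, where $x'=re_\theta$ and $e_\theta=(\cos\theta,\sin\theta)$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ involve constants independent of the point and of the scale.

### 4.1. The function $U$

For a function $F$ of $\rho=r/t$, one has

$$\mathrm{div}\big(t\,\nabla(tF(r/t))\big)=\mathcal LF:=(1+\rho^2)F''+F'/\rho+F-\rho F'.$$

The series $\sum_jf_j\rho^{2j}=1-\rho^2/4+\cdots$, with $f_{j+1}=-\big(\frac{2j-1}{2j+2}\big)^2f_j$, solves $\mathcal LF=0$. Its second derivative is negative on $[0,\rho_0]$ for a small $\rho_0\in(0,1/2)$. We continue it beyond $\rho_0$ by its tangent line and multiply by a positive constant. This gives a concave $C^{1,1}$ function $F$ on $[0,\infty)$ with $F'(0)=0$ and $F(\rho)=1-c_0\rho$ for $\rho\ge\rho_0$.

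Since $F''$ jumps upwards at $\rho_0$, so does $\mathcal LF$. Therefore $0<c_0<\rho_0$ and

$$\mathcal LF=0\ \text{ for }\rho<\rho_0,\qquad\mathcal LF=1-c_0/\rho>0\ \text{ for }\rho>\rho_0. \tag{8}$$

The regularized radius $\tilde r:=t\,(1-F(r/t))/c_0$ is convex and Lipschitz on $\{t>0\}$, and

$$r\le\tilde r\le\max(r,\rho_0t),\qquad|D^2\tilde r|\lesssim1/|x|.$$

We now choose a domain $\Sigma$, a weight $t^m$, and three functions of a scale $b$. The function $a$ will be the size of the data, and $R$ that of the gradient.

*Case A (for Theorem 3.1).* We may assume $I_\omega(0^+)=\infty$, since otherwise a constant field proves the theorem. Let $\Sigma=\{r<t<1\}$ and $m=1$. For $0<b\le1$, let $a(b)$ be the average of $s\mapsto\omega(s^4b^4)$ against a smooth probability density compactly supported in $(1/2,1)$. Thus $a(b)\asymp\omega(b^4)$. Set

$$R(b)=\Big(1+\int_b^1a(s)^2\frac{\mathrm ds}s\Big)^{1/2},\qquad\kappa=c_0R.$$

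*Case B (for Theorem 3.3).* Let $\Sigma$ be the ball $\{(t-1)^2+r^2<1\}$ or the cube $(0,2)\times(-1,1)^2$, and let $m=0$. For $0<b\le4$ set

$$L=\log(4e/b),\qquad a=L^{-\alpha},\qquad R=L^{1/4-\alpha},\qquad\kappa=\tfrac{1-4\alpha}{4\alpha}L^{-\alpha}.$$

In both cases we define

$$c:=\kappa'/R',\qquad\varepsilon:=(-bR'/R)^{1/2},\qquad h:=bR\varepsilon^2.$$

In Case A, $c=c_0$ and $\varepsilon=a/(\sqrt2R)$. In Case B, $c=-L^{-1/4}$ and $\varepsilon^2=(1/4-\alpha)/L$. In both, $R\to\infty$ and $\varepsilon\to0$ as $b\to0$.

For $x\in\Sigma$, define $g=g(x)>0$ by

$$t=g+c(g)\,\tilde r.$$

In Case A this means $g=tF(r/t)\asymp t$. In Case B, $|c(s)|$ is increasing and $|c(s)|/\sqrt s$ is decreasing. So $(t+|c(s)|\tilde r)/s$ decreases from $+\infty$ to a value less than $1$ at $s=4$, and $g$ is well defined. Moreover $|c'(g)|\tilde r\le1/2$. In both cases $g$ is Lipschitz, $g\lesssim|x|$, and

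$$t-c(s)\tilde r\quad\text{lies between $g$ and $\sqrt{gs}$, for every }s. \tag{9}$$

Consider the affine functions

$$\ell_s(t,r):=-\int_0^sR-R(s)(t-s)+\kappa(s)r,$$

and set $U:=\ell_g(t,\tilde r)$. Differentiating with respect to the parameter gives

$$U-\ell_s(t,\tilde r)=\int_s^g|R'(\xi)|\,\big(t-c(\xi)\tilde r-\xi\big)\,\mathrm d\xi.$$

By (9) this is nonnegative, so $U=\max_s\ell_s(t,\tilde r)$ is convex. For small $s$, (9) also gives

$$U-\ell_s(t,\tilde r)\gtrsim h(s)\min\{1,(g/s-1)^2\}, \tag{10}$$

with the reverse inequality when $s/2\le g\le2s$. Finally $U$ is bounded, and

$$\nabla U=-R(g)e_t+\kappa(g)\nabla\tilde r,\qquad|D^2U|\lesssim R(g)/g. \tag{11}$$

We call a locally Lipschitz field $Y$ *negligible* if

$$|Y|\lesssim a(g),\qquad|DY|\lesssim g^{-3}.$$

We write $Y\equiv Z$ when $Y-Z$ satisfies these bounds near the origin. Our aim is to find a negligible datum whose projection differs from $\nabla U$ by a negligible field.

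### 4.2. Adapted coordinates

For small $b$, the half-line $\{t=b+c(b)r,\ r\ge0\}$ leaves $\Sigma$ at some radius $r=w(b)$. In Case A, $w=b/(1-c_0)$. In Case B, $w=bL^{1/4}\hat w$, where $\hat w=1$ for the cube. For the ball, $\hat w$ is the root close to $1$ of

$$bL^{1/2}\hat w^2+b(1-\hat w)^2=2(1-\hat w),$$

so it is an analytic function of $(bL^{1/2},b)$, equal to $1$ at $(0,0)$.

Each function $f$ among $a,R,\kappa,\varepsilon,w$ satisfies $(b\partial_b)^jf=O(f)$ for all $j$. In particular it takes comparable values at comparable scales. Using (7) in Case A, one checks that

$$\kappa w\asymp Rb,\qquad R\varepsilon w\asymp ab,\qquad b\lesssim w,\qquad b\lesssim R\varepsilon\lesssim a,\qquad Rw/b\lesssim\log(1/b). \tag{12}$$

We parametrize $\Sigma$ near the origin by $0<b<b_*$, $0\le z<1$ and $\theta$. For $z\ge z_0$ we set

$$X(b,z,\theta):=\big(b+c(b)w(b)z,\ w(b)z\,e_\theta\big).$$

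In Case B we take $z_0=1/4$ and keep this formula for $z<z_0$. In Case A, $z_0$ is the value of $z$ for which $r=\rho_0t$. For $z<z_0$ we then keep $r=wz$ and determine $t$ by $g=b$. Thus in Case A we have $t=bT(z)$ for all $z$, with $T\in C^{1,1}$, $T'\ge0$ and $T'(0)=0$.

In both cases $b$ is a Lipschitz function of $x$ and $g\asymp b$. For $z\ge z_0$ one has $\tilde r=r$ and $g=b$, so that $U=\ell_b(t,r)$. Hence

$$U\circ X\ \text{ is affine in $z$ for }z\ge z_0. \tag{13}$$

We identify a function $v$ with $v\circ X$. We write $\partial_1=b\partial_b$, $\partial_2=\partial_z$, $\partial_3=\partial_\theta$, and $\iiint$ for integration against $b^{-1}\mathrm db\,\mathrm dz\,\mathrm d\theta$. The letter $E$ stands for any smooth function of $(b,z)$ which is $O(\varepsilon^2)$ together with each of its derivatives $\partial_1^i\partial_2^j$. For instance $\partial_1w=(1+E)w$. Put

$$n:=m+2,\qquad Q:=Rb^mw^2,\qquad\text{so that}\quad\partial_1Q=(n+E)Q.$$

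The density of $t^m\mathrm dx$ in these coordinates is

$$\mathcal J=b^2w^2zT\,(T-zT')\ \text{ in Case A},\qquad\mathcal J=bw^2z\,(1+c'wz)\ \text{ in Case B}.$$

Here $T-zT'=1/\partial_tg\asymp1$ and $c'w=E$, so $Q/\mathcal J\asymp R/(bz)$. We denote by $[Y_1,Y_2,Y_3]$ the vector field $(Q/\mathcal J)\sum_iY_i\,\partial_iX$. It satisfies

$$\int t^m\,[Y_1,Y_2,Y_3]\cdot\nabla v\,\mathrm dx=\iiint Q\sum_iY_i\,\partial_iv. \tag{14}$$

For $z\ge z_0$, the first two derivatives of $X$ are $O(w)$, and the gradients of $\log b$, $z$, $\theta$ are $O(1/b)$. From (12) we obtain the following rule:

$$[Y_1,Y_2,Y_3]\equiv0\quad\text{if the $Y_i$ vanish for $z\le z_0$, }\ Y_i=O(\varepsilon),\ \ \partial_jY_i=O(1). \tag{15}$$

**Lemma 4.1.** *There are Lipschitz functions $A(z)$, $B(z)$ such that $\nabla U\equiv[-A,B,0]$. The functions $A/z$ and $B/z$ are Lipschitz, the second vanishes at $0$, and every field $[0,EB,0]$ is negligible near the origin.*

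*In Case A, $B(1)>0$, and $3A-B'$ vanishes for $z<z_0$ and agrees for $z>z_0$ with a smooth positive function on $[z_0,1]$. In Case B, $A=z$ and $B=z^2$.*

**Proof.** In Case A, $\nabla U=-R\nabla b$. With $c_1=1-c_0$ and $W=T-zT'$, one has

$$\nabla b=\frac{(1,-c_1T'e_\theta)}W,\qquad\nabla z=\frac{(-z,c_1Te_\theta)}{bW}.$$

This gives $\nabla U=[-A,B,0]$ with

$$A=\frac{zT(1+c_1^2T'^2)}W,\qquad B=\frac{zT(z+c_1^2TT')}W.$$

For test functions $v$ supported in the chart we have

$$-\int t\,\nabla g\cdot\nabla v=\iiint bw^2(-A\,\partial_1v+B\,\partial_2v).$$

Integrating by parts on both sides yields $3A-B'=zW\mathcal LF$, and we use (8).

In Case B, $\kappa\asymp a$, so (11) gives $\nabla U\equiv-R(b)e_t$. A direct computation shows that

$$-R(b)e_t=[-z,\ z^2\,\partial_1w/w,\ 0]=[-A,(1+E)B,0].$$

In both cases $B/z$ is Lipschitz and vanishes at $0$, so $(B/z)e_\theta$ is a Lipschitz function of $ze_\theta$. The bounds leading to (15) therefore hold for $[0,EB,0]$ up to the axis. □

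For $i,j\in\{1,2\}$ and $z>z_0$, let $H_{ij}v:=D^2v(\partial_iX,\partial_jX)$. The matrix $Hv$ is positive semidefinite when $v$ is convex. Write $X=be_t+zZ$ with $Z=\partial_2X$. Then $\partial_1Z=(1+E)Z+Ebe_t$, where $E=0$ in Case A. Since $H_{ij}v=\partial_i\partial_jv-\nabla v\cdot\partial_i\partial_jX$, we get

$$\begin{aligned}H_{11}v&=\partial_1^2v-\partial_1v+E\,\partial_1v+E\,\partial_2v,\\ H_{12}v&=\partial_1\partial_2v-\partial_2v+E\,\partial_1v+E\,\partial_2v,\\ H_{22}v&=\partial_2^2v.\end{aligned} \tag{16}$$

### 4.3. A one-dimensional lemma

The next lemma provides the profile in $z$ of the matrix field.

**Lemma 4.2.** *There exist $z_1\in(z_0,1)$ and functions $\mu,\nu,\tau$ on $[0,1]$ with the following properties.*

1. *$\mu$ and $\nu$ are smooth, with compact support in $(z_0,z_1)$.*
2. *$\tau$ is $C^{1,1}$, vanishes on $[0,z_0]$ and at $1$, and is smooth on $[z_0,1]$.*
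3. *The matrix $\begin{pmatrix}\mu&\nu\\ \nu&\tau\end{pmatrix}$ is positive semidefinite.*
4. *The function $\phi:=\frac1n\big(B+2(n+1)\nu+\tau'\big)$ satisfies*

$$\phi(0)=\phi(1)=0,\qquad\phi'=A-(n+1)\mu.$$

**Proof.** *Case A ($n=3$).* The positive measure $\Pi:=(3A-B')\,\mathrm dz+B(1)\delta_1$ has its barycenter $\bar z$ in $(z_0,1)$. Let $12\mu$ be a smooth nonnegative function with the same mass, symmetric about $\bar z$ and supported in a small interval around it. Set $\nu=0$ and

$$\tau(z)=\int_0^z(z-s)(3A-B'-12\mu)(s)\,\mathrm ds.$$

Equality of the masses and of the barycenters gives $\tau'(1)=-B(1)$ and $\tau(1)=0$. Assertions 2 and 4 follow.

To the left of the small interval, $\tau(z)=\int(z-s)_+\mathrm d\Pi(s)$. To its right, $\tau(z)=\int(s-z)_+\mathrm d\Pi(s)$. On the interval itself, $\tau$ is close to $\int(\bar z-s)_+\mathrm d\Pi(s)>0$. Hence $\tau\ge0$.

*Case B ($n=2$).* Define Lipschitz functions on $\mathbb R$ by

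$$(P,\tau)=\begin{cases}(0,0)&\text{if }z\le1/3,\\ \big(4(z-\frac13)^2,\ \frac43(z-\frac13)^3\big)&\text{if }1/3\le z\le5/6,\\ (1,1-z)&\text{if }z\ge5/6.\end{cases}$$

Set $\mu=P'/6$ and $\nu=-(P+\tau')/6$. On the middle interval $\nu^2=\mu\tau$, and elsewhere $\mu=\nu=0$. So the matrix is positive semidefinite for $z\le1$.

Now convolve all these functions with a narrow even mollifier. Nothing changes near $[0,z_0]$ or near $z=1$, and positivity on $[0,1]$ is preserved. Finally $\phi=(z^2-P)/2$, which gives assertion 4.

In both cases, assertion 1 holds for $z_1$ close enough to $1$. □

## 5. Insertion of facets

We now flatten $U$ on many thin regions by taking its maximum with slightly tilted tangent planes. Perturbations of this kind serve as competitors in the regularity argument of Caffarelli and Lions (see [3, 7]). Here they become part of the solution.

Fix $z_1<z_2<z_3<1$. For $\lambda\in(0,1)$, a small scale $s$ and an angle $\vartheta$, let

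$$\psi_{s,\vartheta}:=\ell_s(t,x'\cdot e_\vartheta)+\lambda h(s)\Big(z_2-\frac{x'\cdot e_\vartheta}{w(s)}\Big)-U.$$

Thus $U+\psi_{s,\vartheta}$ is affine. Distances between angles are taken modulo $2\pi$.

**Lemma 5.1.** *There are $\lambda,\eta\in(0,1/2)$ and $C_1>0$ such that, for all small $s$ and all $\vartheta$:*

1. *at every point of $\Sigma$ where $\psi_{s,\vartheta}\ge0$, one has $s/2\le g\le2s$, $z\le z_3$ and $|\nabla\psi_{s,\vartheta}|\le C_1a(s)$; if moreover $z\ge z_0$, then $|\theta-\vartheta|\le C_1\varepsilon(s)$;*
2. *$\psi_{s,\vartheta}>\eta h(s)$ whenever $z_0\le z\le z_1$, $|g/s-1|\le\eta$ and $|\theta-\vartheta|\le\eta\varepsilon(s)$.*

**Proof.** Put $f:=\tilde r-x'\cdot e_\vartheta$, which is nonnegative on $\{t>0\}$. With $h,w,\kappa,\varepsilon$ evaluated at $s$, we have

$$\frac{\psi_{s,\vartheta}}h=\lambda\Big(z_2-\frac{\tilde r}w\Big)-\frac{U-\ell_s(t,\tilde r)}h-\Big(\frac{\kappa w}h-\lambda\Big)\frac fw. \tag{17}$$

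By (12), $\kappa w/h\asymp\varepsilon^{-2}$, so both subtracted terms are nonnegative. If $\psi_{s,\vartheta}\ge0$ and $\lambda$ is small, then (10) and (17) give

$$|g/s-1|\lesssim\sqrt\lambda,\qquad\tilde r\le z_2w,\qquad f\lesssim\varepsilon^2w.$$

We fix $\lambda$ so small that the first bound implies $s/2\le g\le2s$ and $z_2w(s)\le z_3w(g)$. For $z\ge z_0$ we have $\tilde r=zw(g)$ and $f=\tilde r(1-\cos(\theta-\vartheta))$. The bounds on $z$ and $\theta$ follow.

By (11), and since $|c|\le1$,

$$\nabla\psi_{s,\vartheta}=-\kappa\nabla f+O(R\varepsilon^2).$$

In Case B this is $O(a)$, because $\kappa\asymp a$. In Case A we have $f\lesssim\varepsilon^2s$ at the point considered, and $|D^2f|\lesssim1/s$ on the ball of radius $\varepsilon s$ around it. Since $f\ge0$ on that ball, Taylor's formula gives $|\nabla f|\lesssim\varepsilon$. Hence $|\nabla\psi_{s,\vartheta}|\lesssim R\varepsilon\lesssim a$.

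Under the assumptions of assertion 2, with $\eta$ small, the first term of (17) is at least $\lambda(z_2-z_1)/2$ and the other two are $O(\eta^2)$. The conclusion follows for $\eta$ small enough. □

Let $b_k:=(1+\eta)^{-k}$ and $\varepsilon_k:=\varepsilon(b_k)$, for $k\ge k_0$ with $k_0$ large. We choose the angles so that facets of neighbouring scales avoid each other and leave gaps between them.

Fix an integer $J$ with $(1+\eta)^{J-1}>4$. Let $j_k\in\{1,\dots,J-1\}$ be congruent to $k$ modulo $J-1$. Let $M_k$ be the largest power of $J+1$ not exceeding $\eta'/\varepsilon_k$, where $\eta'>0$ is a small constant. Set

$$\Gamma_k:=\frac{2\pi}{M_k}\Big(\mathbb Z+\frac{j_k}J\Big),\qquad\Gamma_k^0:=\frac{2\pi}{M_k}\mathbb Z\qquad(\text{modulo }2\pi),$$

$$\begin{aligned}\mathcal F_k&:=\{b_{k+1}\le b\le b_{k-1},\ z_0\le z\le z_1,\ \mathrm{dist}(\theta,\Gamma_k)\le\eta\varepsilon_k\},\\ \mathcal G_k&:=\{b_{k+1}\le b\le b_{k-1},\ z_0\le z<1,\ \mathrm{dist}(\theta,\Gamma_k^0)\le\eta\varepsilon_k\}.\end{aligned}$$

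**Proposition 5.2.** *If $\eta'$ is small and $k_0$ is large, there is a bounded convex function $u$ on $\Sigma$ such that:*

1. *$u$ is affine near each point of every $\mathcal F_k$;*
2. *$u=U$ near each point of every $\mathcal G_k$, and on $\{z>z_3\}\cup\{g>2b_{k_0}\}$;*
3. *$\nabla u-\nabla U$ is negligible, with constants independent of $k_0$.*

**Proof.** For each index $i=(k,\vartheta)$ with $k\ge k_0$ and $\vartheta\in\Gamma_k$, let $\psi_i:=\psi_{b_k,\vartheta}$ and $h_i:=\eta h(b_k)$.

We claim that all the $\psi_i$ are negative on $\mathcal G_k$, and that exactly one is nonnegative at each point of $\mathcal F_k$. By Lemma 5.1, only the scales $b_l$ with $|k-l|<J-1$ need to be considered, and for these $\varepsilon_l\asymp\varepsilon_k$.

Put $M=\max(M_k,M_l)$. The elements of $\Gamma_k$, $\Gamma_l$ and $\Gamma_k^0$ are integer multiples of $2\pi/(JM)$. Since powers of $J+1$ are congruent to $1$ modulo $J$, the corresponding integers are congruent to $j_k$, $j_l$ and $0$ respectively. Thus $\Gamma_l$ does not meet $\Gamma_k^0$, and it does not meet $\Gamma_k$ unless $l=k$. Distinct angles among these are at distance at least $2\pi/(JM)$, which exceeds $\varepsilon_k+C_1\varepsilon_l$ if $\eta'$ is small. The claim now follows from Lemma 5.1.

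We use the usual regularized maximum. Let $\xi_i$ be independent random variables with a common smooth density compactly supported in $(0,1)$, and set

$$u:=U+\mathbb E\max\Big\{0,\ \sup_i(\psi_i-h_i\xi_i)\Big\}.$$

Near a point where $g=s$, only $O(1/\varepsilon(s))$ indices contribute. The function $u$ is an average of maxima of $U$ and affine functions, so it is convex. It is bounded by (17). Assertion 2 follows from the claim and Lemma 5.1. Near a point of $\mathcal F_k$ we have $u=U+\psi_i-h_i\mathbb E\xi_i$ for a single $i$, which gives assertion 1.

Locally $u-U=G((\psi_i)_i)$, where $G$ is a smooth function of finitely many variables. Its first derivatives are nonnegative and have sum at most $1$. The derivative $\partial_iG$ vanishes where $\psi_i\le0$. Differentiating the density of $\xi_i$ gives $\sum_j|\partial_i\partial_jG|\lesssim1/h_i$. By Lemma 5.1, (11) and (12), with all functions evaluated at $g$,

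$$|\nabla(u-U)|\lesssim a,\qquad|D^2(u-U)|\lesssim|D^2U|+\frac{a^2}{\varepsilon h}\lesssim\frac Rg+\frac{(Rw/g)^2}{R\varepsilon g}\lesssim g^{-3}.\qquad\square$$

## 6. The multiplier

**Proposition 6.1.** *There is a field $V\in L^2(\Sigma)^3$ such that $q:=\nabla u-V$ is negligible and*

$$\int_\Sigma t^m\,V\cdot\nabla v\ge0\ \text{ for all convex }v\in C^\infty(\overline\Sigma),\qquad\int_\Sigma t^m\,V\cdot\nabla u=0. \tag{18}$$

**Proof.** Throughout the proof, $v$ is either a convex function in $C^\infty(\overline\Sigma)$ or $u$ itself.

*Step 1: cut-off functions.* Choose smooth functions $\beta_k(b)\ge0$ compactly supported in $(b_{k+1},b_{k-1})$, with $\partial_1^j\beta_k=O(1)$, such that $\beta:=\sum_{k\ge k_0}\beta_k$ equals $1$ for $b\le b_{k_0}$.

To remove the jump of $\tau''$ at $z_0$, set $\tau_k(z):=\tau(z)\,\zeta((z-z_0)/\varepsilon_k)$. Here $\zeta\ge0$ is smooth, vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. Since $\tau(z_0)=\tau'(z_0)=0$,

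$$\tau_k'-\tau'=O(\varepsilon_k),\qquad\tau_k''=O(1),\qquad\tau_k'''=O(1/\varepsilon_k). \tag{19}$$

For $k_0$ large, $\tau_k=\tau$ on the supports of $\mu$ and $\nu$. Hence

$$\sigma_k:=\beta_kQ\begin{pmatrix}\mu&\nu\\ \nu&\tau_k\end{pmatrix}$$

is smooth and positive semidefinite.

Let $\zeta_1+\zeta_2+\zeta_3=1$ be a smooth nonnegative partition of unity in $z$. We require that $\zeta_1$ be supported in $\{z<z_1\}$ and equal to $1$ on the supports of $\mu$ and $\nu$. We also require that $\zeta_3$ be supported in $\{z>z_3\}$ and equal to $1$ near $z=1$.

Finally, let $\chi_k(\theta)$ and $\chi_k^0(\theta)$ be smooth, nonnegative and $2\pi/M_k$-periodic, with mean $1$, and supported within $\eta\varepsilon_k$ of $\Gamma_k$ and $\Gamma_k^0$ respectively. Since $M_k\asymp1/\varepsilon_k$, they can be taken uniformly bounded. The functions $\chi_k-1$ and $\chi_k^0-1$ then have periodic primitives $\Xi_k$ and $\Xi_k^0$ of size $O(\varepsilon_k)$.

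*Step 2: the contribution of one scale.* Define

$$\Lambda_k(v):=\iiint(\zeta_1\chi_k+\zeta_2\chi_k^0+\zeta_3)\ \sigma_k:Hv.$$

This is nonnegative, since $v$ is convex. We claim that $\Lambda_k(u)=0$. The term containing $\zeta_1$ is supported in $\mathcal F_k$, where $D^2u=0$. In the other two terms $\mu=\nu=0$ and $u=U$, and $H_{22}U=0$ by (13).

We now write $\Lambda_k$ in terms of first derivatives, using

$$\zeta_1\chi_k+\zeta_2\chi_k^0+\zeta_3=1+\zeta_1\Xi_k'+\zeta_2(\Xi_k^0)'.$$

In the term with weight $1$, we use (16) and integrate by parts once. There is no boundary term at $z=1$, because $\tau(1)=0$.

In the other two terms, $\zeta_j\sigma_k$ has compact support in $(b,z)\in(0,b_*)\times(z_0,1)$. We move $H$ onto this factor, denoting by $H^*$ the formal adjoint, and then integrate by parts in $\theta$. By (14), the result is

$$\Lambda_k(v)=\int_\Sigma t^m\,V_k\cdot\nabla v,\qquad V_k=[Y_{k,1},Y_{k,2},Y_{k,3}],$$

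where

$$\begin{aligned}QY_{k,1}&=-(\partial_1+1)\sigma_k^{11}+E\sigma_k^{11}+E\sigma_k^{12},\\ QY_{k,2}&=-2(\partial_1+1)\sigma_k^{12}-\partial_2\sigma_k^{22}+E\sigma_k^{11}+E\sigma_k^{12},\\ QY_{k,3}&=-\Xi_k\,H^*(\zeta_1\sigma_k)-\Xi_k^0\,H^*(\zeta_2\sigma_k).\end{aligned}$$

By (19), $H^*(\zeta_j\sigma_k)$ is $O(Q)$ and its first derivatives are $O(Q/\varepsilon_k)$. Thus $Y_{k,3}=O(\varepsilon_k)$, with bounded first derivatives.

At most two of the $\beta_k$ are nonzero at any point, and their sum is $1$ near the origin. Using $\partial_1Q=(n+E)Q$, (19) and (15), we find

$$\sum_{k\ge k_0}V_k\equiv[-(n+1)\mu,\ -2(n+1)\nu-\tau',\ 0]. \tag{20}$$

*Step 3: a field orthogonal to gradients.* With $\phi$ as in Lemma 4.2, put $\Psi:=\beta Q\phi$ and

$$V_*:=[-Q^{-1}\partial_2\Psi,\ Q^{-1}\partial_1\Psi,\ 0].$$

The function $\Psi$ vanishes at $z=0$, at $z=1$ and near $b=b_*$. Moreover $\partial_2\Psi\to0$ uniformly as $b\to0$, and $v$ is bounded. Integration by parts therefore gives

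$$\int_\Sigma t^m\,V_*\cdot\nabla v=\iiint(\partial_1\Psi\,\partial_2v-\partial_2\Psi\,\partial_1v)=0.$$

For $z\le z_0$ we have $\phi'=A$ and $n\phi=B$. By Lemma 4.1 and (15), $V_*$ is Lipschitz away from the origin, across the axis as well, and

$$V_*\equiv[-\phi',\ n\phi,\ 0]. \tag{21}$$

*Step 4: conclusion.* Let $V:=V_*+\sum_{k\ge k_0}V_k$, extended by zero outside the chart. By (12), all these fields, as well as $\nabla u$, are $O(\log(1/b))$ in the chart. So they are square integrable and we may integrate term by term. This proves (18).

Adding (20) and (21), and using Lemmas 4.2 and 4.1 and Proposition 5.2, we get

$$V\equiv[-A,B,0]\equiv\nabla U\equiv\nabla u.$$

Away from the origin, $g$ is bounded below and both $V$ and $\nabla u$ are Lipschitz. Hence $q$ is negligible. □

**Proof of Theorems 3.1 and 3.3.** Convex functions in $C^\infty(\overline\Omega)$ are dense among the convex functions of $H^1(\Omega)$, by dilation and mollification. It is therefore enough to test membership of $K^-$ on them.

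In Case B, take $\Omega=\Sigma$ and $q_0=q$. Then (18) gives (2) with $\underline u=u$ and $\underline p=-V$. By (11) and Proposition 5.2, near the origin

$$|\nabla u(x)|\gtrsim R(g(x))\gtrsim\big|\log|x|\big|^{1/4-\alpha}.$$

In Case A we have $\partial_tU=-R(g)(F-\rho F')\le-(1-c_0)R(g)$. Since $a/R\to0$, Proposition 5.2 shows that, for $k_0$ large,

$$-\partial_tu\gtrsim R(g)\ge R(t)\gtrsim I_\omega(t)\qquad\text{in }\Sigma. \tag{22}$$

Regard $u$ as a function on $\Omega_4$ independent of $y$, and set

$$q_0(t,x',y):=\Big(q(t,x'),\ \frac yt\,q(t,x')\cdot e_t\Big).$$

As $t\asymp g$, this field satisfies the same bounds as $q$. Given $v$, let $\bar v(t,x'):=\int_{-1}^1v(t,x',ts)\,\mathrm ds$. Then

$$\int_{\Omega_4}(\nabla u-q_0)\cdot\nabla v=\int_\Sigma t\,V\cdot\nabla\bar v-\int_\Sigma\frac{\partial_tu}t\Big(\int_{-t}^ty\,\partial_yv\,\mathrm dy\Big).$$

If $v$ is smooth and convex, so is $\bar v$, and the inner integral is nonnegative. By (18) and (22), the right-hand side is then nonnegative. It vanishes for $v=u$. So (2) holds with $\underline u=u$.

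It remains to estimate the modulus of $q_0$, in both cases. Let $x$ and $\hat x$ be at a small distance $s$. If $g\le s^{1/4}$ at both points, then

$$|q_0(x)-q_0(\hat x)|\lesssim a(s^{1/4}),$$

because $a$ is nondecreasing. Otherwise $g\ge s^{1/4}/2$ on the segment $[x,\hat x]$, because $g$ is Lipschitz. In that case (12) gives

$$|q_0(x)-q_0(\hat x)|\lesssim s\cdot s^{-3/4}\lesssim a(s^{1/4}).$$

Now $a(s^{1/4})\le\omega(s)$ in Case A, and $a(s^{1/4})\asymp|\log s|^{-\alpha}$ in Case B. Larger distances are covered by the boundedness of $q_0$.

The projection is positively homogeneous and commutes with similarities of the domain, so we obtain the stated normalizations after multiplying $q_0$ by a constant. For higher dimensions, take the product of the domain with a cube, let $u$ and $q_0$ be independent of the new variables, and complete $q_0$ by zeros. Conditions (2) persist, since averaging in the new variables preserves convexity. □

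In these examples $q_0$ and $\nabla\underline u$ are locally Lipschitz in $\Omega$. They do not contradict the interior regularity expected in [2]. They show that, for $N\ge3$, no estimate of the form (3) holds in general without an assumption on the multiplier.

Some cases remain open. We do not know whether bounded data always give a Lipschitz solution on a planar convex domain. On the ball of $\mathbb R^3$, for data with modulus $|\log s|^{-\alpha}$, the solution is Lipschitz if $\alpha>1/2$ and may fail to be so if $\alpha<1/4$. We have not settled the range $1/4\le\alpha\le1/2$.
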